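# The Bias Method for Robust Centered PCA Can Lose the Correct Answer Exponentially Many Times

Claude

*Autonomous unpublished manuscript*

The bias method computes robust centered principal component analysis (PCA) by appending a constant $b$ to every data point and solving an uncentered problem. For each fixed choice of outliers its accuracy improves as $b$ grows. We show that the output of the method has no such property, even with an exact solver. Within the recommended range of $b$, the method can find the optimal outliers and lose them again exponentially many times. At each loss it returns a principal direction orthogonal to the correct principal subspace.

For every fixed rank $r\ge1$ we give matching bounds. With $n$ points and $k$ outliers in unrestricted dimension, the worst-case number of losses is $\binom nk$ up to factors polynomial in $n$, provided that $k$ and $n-k$ exceed constants depending on $r$. In sufficiently large dimension $m\le n/2$, with at most a fixed fraction of outliers, it is $(n/m)^{\Theta(m)}$. The competing errors in these examples are extremely close, and we prove that this is unavoidable.

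CCS Concepts: • **Computing methodologies → Principal component analysis**; • **Theory of computation → Computational geometry**.

Additional Key Words and Phrases: Robust PCA, Outliers, Centering, Solution Paths, Lower Bounds.

## 1 INTRODUCTION

Robust PCA, in the form considered here, discards $k$ of $n$ data points and fits an $r$-dimensional subspace to the rest by least squares. See, e.g., [7, 10, 11]. In the uncentered variant the subspace passes through the origin. In the centered variant it passes through the mean of the retained points, which is not known in advance.

He, Wan, Jin, and Schweitzer [4], extending [5], connect the two variants by the *bias method*. They append a constant $b$ to each column of the data matrix $X$ and solve the uncentered problem with rank $r+1$. They show that the error of every outlier set tends to its centered error as $b\to\infty$, and they recommend $b=\gamma\|X\|_F$ with $\gamma\in[10,20]$. Maalouf, Statman, and Feldman [8] use the same transformation, with quantitative distance estimates, to construct coresets. These works do not describe how the selected outliers depend on a finite bias.

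The principle behind the choice of $b$ in [4] is that, round off aside, a larger bias gives a better approximation. This is true for the error of each fixed outlier set (Lemma 1). One would like the same guarantee for the output, so that a bias which gives the optimal outliers can safely be increased.

Our main result is that this fails about as often as it possibly can. We say that a *relapse* occurs when the method is right at one bias, wrong at a larger one, and right again at a still larger one. For every fixed $r\ge1$, and with the uncentered problem solved exactly, we prove the following.

- If $k$ and $n-k$ exceed constants depending on $r$, some dataset in dimension $n$ has $\binom nk/n^{O(1)}$ relapses within $\gamma\in[10,20]$. No dataset has more than $\binom nk n^{O(1)}$ over all biases.
- In sufficiently large dimension $m\le n/2$, with at most a fixed fraction of outliers, the worst case is $(n/m)^{\Theta(m)}$.

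For $r=1$ the returned principal component turns by a right angle at every relapse in these examples. Its reconstruction error remains very close to optimal, in agreement with the limit theorems of [4].

Figure 1 illustrates the mechanism. Each rival of the correct outlier set has a numeric label $\omega$. After rescaling, its error is approximately $(\omega-t)^2$, where $t$ decreases with the bias. The correct set has an approximately constant error of $1/16$, so it loses whenever $t$ passes a label.

| $t$ | 5/2 | 2 | 3/2 | 1 | 1/2 |
|---|---|---|---|---|---|
| rival with $\omega=2$ | 1/4 | **0** | 1/4 | 1 | 9/4 |
| rival with $\omega=1$ | 9/4 | 1 | 1/4 | **0** | 1/4 |
| correct set | **1/16** | 1/16 | **1/16** | 1/16 | **1/16** |

*Fig. 1. Idealized errors that give two relapses. The bias grows from left to right, and the smallest error is in bold.*

Long solution paths are known in other fields. Examples are parametric integer programming [1], support vector machines [2], and the Lasso [9]. Visiting subsets in the order of distinct subset sums is also a familiar device in parametric optimization. Here we need something more: one particular solution must return between all the others. This is impossible for a finite family of objectives that are linear in a parameter, since each of them is optimal on an interval. Our construction therefore relies on the nonlinear dependence of PCA on the bias. We are not aware of earlier bounds on the number of relapses.

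### Paper organization

Section 2 defines the errors and the relapses. Section 3 gives the construction and the lower bounds. Section 4 proves the matching upper bounds, and Section 5 discusses numerical precision. The analysis of the construction is in the appendix.

## 2 THE ERRORS AND THE RELAPSES

Let $X=(x_1,\dots,x_n)$ be of size $m\times n$. Put $N=n-k$ and assume $1\le r<\min(m,N)$. We describe a choice of outliers by the set $S$ of the $N$ retained indices, and write $X_S$ for the corresponding columns. The all-ones vector is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^T$. The largest eigenvalue of a symmetric matrix is denoted by $\lambda_1(\cdot)$.

### The biased and the centered errors

Define

$$E_b(S)=\min_{V}\sum_{i\in S}\operatorname{dist}^2\big((x_i,b),V\big),\qquad E_\infty(S)=\min_{V'}\sum_{i\in S}\operatorname{dist}^2(x_i,V').$$

Here $V$ ranges over the linear subspaces of dimension $r+1$ in $\mathbb R^{m+1}$, and $V'$ over the affine subspaces of dimension $r$ in $\mathbb R^m$. These are the errors of [4], multiplied by $N$. With an exact solver, such as that of [10], the bias method returns a minimizer of $E_b$ and then computes the centered PCA of the retained points.

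**Lemma 1:** For every $S$:

1. $E_b(S)$ is a nondecreasing concave function of $b^2$, and tends to $E_\infty(S)$.
2. For $0\le b\le\infty$, replacing $X$ by $X'$ changes $\sqrt{E_b(S)}$ by at most $\|X-X'\|_F$.

**Proof:** By the Eckart–Young theorem,

$$E_b(S)=\min_P\left(\|X_SP\|_F^2+b^2\|P\mathbf 1\|^2\right),$$

where $P$ ranges over the orthogonal projectors of rank $N-r-1$ in $\mathbb R^N$. Restricting the minimum to $P\mathbf 1=0$ gives $E_\infty(S)$. This proves monotonicity, concavity, the inequality $E_b\le E_\infty$, and Part 2. Minimizing projectors satisfy $\|P\mathbf 1\|^2\le E_\infty(S)/b^2$. Their limit points as $b\to\infty$ therefore satisfy $P\mathbf 1=0$, which proves convergence. (The convergence is Theorem 2 of [4].) ■

### Relapses

Suppose that $E_\infty$ has a unique minimizer $S^*$. The method is *right* at $b$ if $S^*$ is the unique minimizer of $E_b$. It is *wrong* at $b$ if $S^*$ is not a minimizer. Neither notion depends on how ties are broken.

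The dataset has $\ell$ *relapses* if it has such an $S^*$ and there are biases

$$0<b_0<b_1<\dots<b_{2\ell}$$

with the method right at the even indices and wrong at the odd indices. The relapses lie *within* $[\gamma_1,\gamma_2]$ if all ratios $b_i/\|X\|_F$ belong to that interval.

The relapses are *orthogonal* if at each odd index the minimizer is unique, and its centered principal subspace contains a unit vector orthogonal to the centered principal subspace of $S^*$.

## 3 THE CONSTRUCTION

The dataset has two parts. Distant points called *anchors* offer two choices for the principal subspace. A configuration of unit vectors, called a *selector*, offers many equally good choices of outliers.

### The selectors

A selector consists of $n_0$ unit vectors and a family $\mathcal F$ of $M$ subsets, each of size $N_0\ge1$. For a subset $G$ write $s_G=\sum_{g\in G}g$ and $B_G=\sum_{g\in G}gg^T$. We use two selectors.

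**Simplex.** Take $n_0$ orthonormal vectors, and let $\mathcal F$ contain all subsets of size $N_0$. Then $M=\binom{n_0}{N_0}$. Put $\sigma=\beta=1$.

**Polygons.** Take $d$ mutually orthogonal planes. In each, take the vertices of a regular $L$-gon on the unit circle, where $L\ge4$ is even. A member of $\mathcal F$ consists of $L/2$ consecutive vertices from each polygon. Then $n_0=dL$, $N_0=dL/2$, and $M=L^d$. Put $\sigma=L/2$ and $\beta=L/4$.

**Lemma 2:** Both selectors have the following properties.

1. $B_G\preceq\sigma I$ for every subset $G$, and $B_Gs_G=\beta s_G$ for $G\in\mathcal F$.
2. Any two members of $\mathcal F$ are related by an orthogonal map. For every other subset of size $N_0$, the value $\|s_G\|^2$ is smaller by at least 1.
3. There is a vector $w$ in the span of the selector, with $\|w\|\le2M^2\sqrt{n_0}$, such that the labels $\omega_G=w^Ts_G$, $G\in\mathcal F$, differ pairwise by at least 1.

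**Proof:** Parts 1 and 2 are immediate for the simplex. A full polygon has second moment matrix $(L/2)I$ in its plane. A half polygon contains one vector of each antipodal pair, so its matrix is $(L/4)I$. This gives Part 1.

Suppose a subset of one polygon, with sum $s$, is not a half polygon. Then it contains a vertex $g$ with $g^Ts\le0$, or omits one with $g^Ts\ge0$. Removing or adding that vertex increases $\|s\|^2$ by at least 1. The half polygons, which are rotations of each other, are therefore the maximizers, with a gap of at least 1. Summing over the planes gives Part 2.

For both selectors, the sums of distinct members of $\mathcal F$ are at distance at least 1. Let $w/M^2$ be a standard Gaussian vector in the span of the selector. A given pair of labels differs by less than 1 with probability below $1/M^2$. The norm bound fails with probability at most $1/4$. A union bound gives Part 3. ■

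### The dataset

The construction uses a large number $R$ and a small number $\varepsilon>0$, which are chosen in that order in the appendix.

**Construction 1: A dataset with $M$ relapses.**

**Input:** a rank $r\ge1$, a selector, an integer $z\ge0$, and $1\le\gamma_1<\gamma_2$.

**Output:** a dataset $X$ with $n=16Wr+n_0+z$ points and $k=8W+n_0-N_0$ outliers, where $W=6(r+2)\sigma$.

**Step 1.** Take orthonormal vectors $h_A,h_B,h_1,\dots,h_{r-1},p_1,q_1,p_2,q_2$, all orthogonal to the selector. The $r+1$ vectors $h$ are the *axes*. Let $X^0$ consist of the selector, $z$ copies of the origin, and the following anchors:

- $4W$ copies of each of the points $\pm Rh_A$, $\pm Rh_B$;
- $8W$ copies of each of the points $\pm Rh_j$, $1\le j<r$.

**Step 2.** For $i=1,2$ put $\rho_i=i/n^3$ and $\beta_i=4W\rho_i^2$. At each of $\pm Rh_A$, split the copies into four equal groups and add the four offsets $\rho_1(p_1\pm q_1)$, $\rho_2(p_2\pm q_2)$. Do the same at $\pm Rh_B$ with the offsets $\rho_1(q_1\pm p_1)$, $\rho_2(q_2\pm p_2)$. Call the result $X^1$.

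**Step 3.** Take $w$ from Lemma 2, and put $\Omega=\max_{G\in\mathcal F}|\omega_G|$. Fix any $G^*\in\mathcal F$ and put $t_B=\omega_{G^*}+1/4$. Define $t_\infty$ and $\Lambda>0$ by

$$t(\gamma)=t_\infty+\Lambda/\gamma^2,\qquad t(\gamma_1)=\Omega+1,\qquad t(\gamma_2)=-\Omega-1.$$

**Step 4.** Put $F=\|X^0\|_F$, $c=\Lambda NF^2/(\beta_2-\beta_1)$, and

$$y=w-\frac{(t_\infty-c)\,p_1+t_B\,q_1}{4W\rho_1}-\frac{c\,p_2}{4W\rho_2}.$$

Multiply every point of $X^1$ by $(I-\varepsilon yy^T)^{1/2}$.

**Step 5.** For the simplex, give each selector point $g$ a new coordinate of its own, of value $\sqrt{\varepsilon D_g}$, where $D_g=\frac N{N-1}(w^Tg)^2$. For the polygons do nothing, and put $D_g=0$. The result is $X$.

A *candidate* $(A,G)$, where $G\in\mathcal F$, retains everything except the anchors of $h_B$ and the selector points outside $G$. The candidate $(B,G)$ discards the anchors of $h_A$ instead.

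The idea is as follows. In $X^1$ the candidates are congruent, so they tie at every bias. Step 4 compresses the space slightly along $y$. This helps a candidate most when $y$ is orthogonal to its fitted subspace. The subspaces turn as the bias grows, and each candidate $(A,G)$ becomes orthogonal to $y$ at its own bias. The candidate $(B,G^*)$ stays almost orthogonal throughout. Step 5 cancels an unwanted term in the error.

### 3.1 Correctness

Both lower bounds follow from Theorem A in the appendix, which shows that Construction 1 has $M$ orthogonal relapses within $[\gamma_1,\gamma_2]$. In both theorems $r\ge1$, $1\le\gamma_1<\gamma_2$, and $a=48(r+2)$.

**Theorem 1:** If $k\ge a$ and $n-k>(2r-1)a$, then there is an $n\times n$ dataset which, for rank $r$ and $k$ outliers, has

$$\binom{n-2ra}{k-a}\ \ge\ n^{-2ra}\binom nk$$

orthogonal relapses within $[\gamma_1,\gamma_2]$.

**Proof:** Use the simplex with $z=0$, $n_0=n-2ra$, and $N_0=n-k-(2r-1)a$. Here $8W=a$. The span of the $n$ points embeds isometrically in $\mathbb R^n$. The inequality follows from $2ra$ applications of the identities $\binom nk=\frac nk\binom{n-1}{k-1}=\frac n{n-k}\binom{n-1}k$. ■

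**Theorem 2:** Let $d\ge1$, let $L\ge4$ be even, and let

$$m\ge2d+r+5,\qquad n\ge(ra+d)L,\qquad k=(a+d)L/2.$$

There is an $m\times n$ dataset which, for rank $r$ and $k$ outliers, has $L^d$ orthogonal relapses within $[\gamma_1,\gamma_2]$.

**Proof:** Use the polygons with $z=n-(ra+d)L$. Here $8W=aL/2$. The construction occupies $2d+r+5$ coordinates, and the remaining rows are zero. ■

We note three consequences.

1. The interval is arbitrary. Replacing $[10,20]$ by a range of larger constants does not remove the relapses.
2. The fraction of outliers can be arbitrarily small.
3. The jumps of the principal subspace do not come from a small eigenvalue gap. For every candidate, the $r$ leading eigenvalues of the centered scatter matrix exceed $n^4$, and the others are at most $n$ (Lemma A2).

## 4 TIGHTNESS

Counting outlier sets does not by itself bound the relapses, since a wrong set may return. We also bound how often two error curves can cross.

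To count the relevant sets in low dimension we use sign patterns of polynomials, as Simonov et al. [11] do for a single uncentered instance. We need the following form of Warren's theorem [12], given in [3]: *if $n\ge v$, then $n$ real polynomials of degree at most $\delta$ in $v$ variables take at most $(8e\delta n/v)^v$ sign patterns in $\{-,0,+\}^n$.*

**Theorem 3:** Suppose an $m\times n$ dataset has $\ell$ relapses for rank $r$ and $k$ outliers. Put $Q=\binom{m+1}{r+1}$ and $v=(m+1)(r+1)+2$. Then

$$\ell\le Q^2\binom nk,\qquad\text{and}\qquad \ell\le Q^2\left(\frac{32en}{v}\right)^v\quad\text{if }n\ge v.$$

**Proof:**

1. $E_b(S)$ is a sum of $m-r$ eigenvalues of the matrix $\sum_{i\in S}(x_i,b)(x_i,b)^T$. It is therefore an eigenvalue of the $(m-r)$th additive compound $C_S(b)$ of that matrix. The compound has order $Q$, and its entries are polynomials in $b$ of degree at most 2.
2. The continuous function $f_S(b)=E_b(S)-E_b(S^*)$ is an eigenvalue of $C_S\otimes I-I\otimes C_{S^*}$. Write the characteristic polynomial of this matrix as $x^jP(x,b)$, where $P(0,b)$ is not identically zero. The degree of $P(0,b)$ is at most $2Q^2$.
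3. Suppose $f_S(b')=0$ and $P(0,b')\ne0$. The identity $f_S(b)^jP(f_S(b),b)=0$ then forces $f_S$ to vanish near $b'$. Hence, between two biases where $f_S$ has opposite signs, its first zero is a root of $P(0,b)$.
4. Choose a minimizer $S$ at each $b_i$ with odd $i$. Then $f_S(b_i)<0<f_S(b_{i\pm1})$, which gives two roots in $(b_{i-1},b_{i+1})$. These intervals are disjoint, so one set is chosen at most $Q^2$ times. This proves the first bound.
5. For the second bound, make the choice as follows. Take an optimal subspace, with orthonormal basis $U$, and retain the $N$ nearest points, breaking ties by index. Let $\tau$ be the $N$th smallest squared distance. The chosen set is a minimizer, and it is determined by the signs of
$$\|x_i\|^2+b^2-\|U^T(x_i,b)\|^2-\tau,\qquad i=1,\dots,n.$$
These polynomials have degree at most 4 in the $v$ variables $U,b,\tau$. Warren's theorem completes the proof. ■

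**Corollary 1:** Fix $r\ge1$ and $0<\alpha<1$.

1. For $n,k$ as in Theorem 1, the largest number of relapses over all dimensions is between $\binom nk n^{-O(1)}$ and $\binom nk n^{O(1)}$.
2. For sufficiently large $m$ and all $n\ge2m$, the largest number of relapses over $m\times n$ datasets and $k\le\alpha n$ is $(n/m)^{\Theta(m)}$.

The constants depend only on $r$ and $\alpha$. Both statements also hold when only orthogonal relapses within $[10,20]$ are counted.

**Proof:** Part 1 follows from Theorems 1 and 3, because one may assume $m=n$. The upper bound in Part 2 follows from Theorem 3, using $\binom nk\le2^v$ when $n<v$.

For the lower bound put $a'=ra+1$ and

$$d=\min\left\{\left\lfloor\frac{m-r-5}2\right\rfloor,\left\lfloor\frac{\alpha n}{4a'}\right\rfloor\right\}.$$

Let $L$ be the largest even integer not exceeding $\alpha n/(a'd)$. Then $(ra+d)L\le\alpha n$ and $L\ge\max\{4,\alpha n/(a'm)\}$. Also, $d$ is at least a constant multiple of $m$. Theorem 2 gives the bound. ■

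## 5 PRECISION

The examples do not need exponentially long numbers. By Theorem A, the entries have magnitude at most $(nM)^C$, and the relapses survive perturbations of norm $(nM)^{-C}$. Scaling $X$ and $b$ together does not change the minimizers. Rounding and scaling thus give **integer datasets with $M$ relapses within $[\gamma_1,\gamma_2]$ and $O(\log(nM))$ bits per entry**. The constant depends on the interval, and exact orthogonality is claimed only before rounding.

The errors of the competing sets are very close. The next theorem shows that any example with many relapses in the recommended range must contain near ties. Its square-root tradeoff parallels the one for approximate Lasso paths in [9].

**Theorem 4:** Consider $\ell\ge1$ relapses with margin $\eta$. That is, $S^*$ beats every other set by at least $\eta$ at the even indices, and loses to some set by at least $\eta$ at the odd indices. Then

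$$\eta\le\frac{(b_{2\ell}/b_0)^2-1}{8\ell^2}\,E_\infty(S^*).$$

Within $[10,20]$ this gives $\eta\le3E_\infty(S^*)/(8\ell^2)$.

**Proof:** Put $\tau_i=b_i^2$. As functions of $b^2$, both $f=E_b(S^*)$ and $\phi=\min_{S\ne S^*}E_b(S)$ are concave. At each odd $i$, the slopes of consecutive chords of $\phi-f$ increase by at least

$$\frac{2\eta}{\tau_i-\tau_{i-1}}+\frac{2\eta}{\tau_{i+1}-\tau_i}\ge\frac{8\eta}{\tau_{i+1}-\tau_{i-1}}.$$

Since $\phi$ is concave, the chord slopes of $f$ decrease by at least this amount. By the Cauchy–Schwarz inequality their total decrease is at least $8\eta\ell^2/(\tau_{2\ell}-\tau_0)$. By Lemma 1 and $f(0)\ge0$, all these slopes lie in $[0,E_\infty(S^*)/\tau_0]$. ■

## 6 CONCLUDING REMARKS

The bias method approximates each centered error monotonically, but this guarantee does not extend to the outliers or to the principal components that it returns. For fixed rank, the number of times it can lose the correct answer matches the number of all outlier sets up to polynomial factors.

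These are worst-case results for exact solvers, and they make no prediction about typical data. The dependence on a growing rank remains open: the exponent in Theorem 3 is of order $rm$, while that of Theorem 2 is at most $m/2$.

## 7 APPENDIX: CORRECTNESS OF THE CONSTRUCTION

We first show that only candidates can be optimal, and then compare their errors. We use a standard perturbation estimate (see [6] for background), whose short proof is included.

**Lemma A1:** Let $H$ be symmetric with largest eigenvalue $\lambda$ and unit eigenvector $u$. Suppose its other eigenvalues are at most $\lambda-\Gamma$, where $\Gamma>0$. If $\Delta$ is symmetric and $\|\Delta\|\le\Gamma/4$, then

$$0\le\lambda_1(H+\Delta)-\lambda-u^T\Delta u\le2\|\Delta\|^2/\Gamma.$$

**Proof:** Testing with $u$ gives the lower bound. If a unit vector $x$ has a component of length $s$ orthogonal to $u$, then

$$x^T(H+\Delta)x-\lambda-u^T\Delta u\le-s^2\Gamma+2s\|\Delta\|+2s^2\|\Delta\|\le2s\|\Delta\|-s^2\Gamma/2.$$

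Maximizing over $s$ gives the upper bound. ■

**Notation.** Observe that $n>288$, and that $\|X^1-X^0\|_F^2=80Wn^{-6}\le5n^{-5}$. We always take $R\ge n^2$, and $\varepsilon$ small enough that

$$\|X-X^0\|_F\le3n^{-5/2}.\tag{1}$$

The *light part* of a point is its component orthogonal to the axes. For a retained set $S$, let $Z$ be the matrix of the light parts of its points. In each of $X^0,X^1,X$ we have $\|Z\|_F^2\le n$.

A set is *regular* if it discards all anchors of one of $h_A,h_B$, and otherwise discards only selector points. A regular set retains exactly $N_0$ selector points. Every candidate is regular.

**Lemma A2:** Let $S$ be regular. In each of $X^0,X^1,X$, and for $R\le b<\infty$,

$$E_b(S)=\|Z\|_F^2+Nb^2-\lambda_1(Z^TZ+b^2J).\tag{2}$$

The centered principal subspace of $S$ is spanned by its $r$ retained axes. The corresponding scatter eigenvalues are at least $8WR^2$, and the others are at most $n$.

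**Proof:** The retained anchors come in pairs with opposite axis coordinates and equal light parts. So the row of each retained axis is orthogonal to all other rows of $X_S$ and to $\mathbf 1^T$. Its squared norm is at least $8WR^2$. Together with $\|Z\|_F^2\le n$, this proves the claims about centered PCA.

The remaining nonzero eigenvalues of the biased second moment matrix are those of $Z^TZ+b^2J$. The largest is at least $Nb^2$, and by interlacing the others are at most $n$. The best subspace of dimension $r+1$ thus captures the $r$ axes and this largest eigenvalue, which gives (2). ■

**Lemma A3:** In $X$, for $R\le b\le\infty$, every noncandidate has a value of $\sqrt{E_b}$ that exceeds that of every candidate by at least $n^{-3/2}/8$.

**Proof:** We begin with $X^0$ and finite $b$. Let $e$ be the unit vector of the bias coordinate, and let $o=be$ be the image of the origin. The optimal error is at most $N_0$, as is seen by fitting a candidate with the span of $e$ and its axes.

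Let $S$ have error within $1/4$ of the optimum, and let $V$ be its best subspace. Every biased point of $S$ is within $\sqrt n$ of $V$. Steps 1–4 show that $S$ is regular.

1. *$S$ discards all anchors of some axis.* Half of the anchors number $8Wr<N$. So $S$ contains two opposite anchors, a copy of the origin, or a selector point. In each case $\operatorname{dist}(o,V)\le\sqrt n+1$. If $S$ met every axis, then $e$ and all $r+1$ axes would be within $3\sqrt n/R$ of $V$. The squared distances of $r+2$ orthonormal vectors from $V$ sum to at least 1. This contradicts $9n(r+2)/R^2<1$.

2. *Few other points outside the selector are discarded.* By Step 1, $S$ discards $8W+j$ points outside the selector and retains $N_0+j$ selector points, where $j\ge0$. Project onto the span of the selector. The image of $V$ has dimension at most $r+1$, so by Lemma 2 the selector points contribute at least $N_0+j-(r+1)\sigma$ to the error. The total error is at most $N_0+1/4$. Hence
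$$j+\sum_{\substack{i\in S\\ \text{outside the selector}}}\operatorname{dist}^2\big((x_i,b),V\big)\le(r+2)\sigma=W/6.$$

3. *The remaining anchors and the origin are near $V$.* Since $j\le W/6$, the discarded axis is $h_A$ or $h_B$. For every other axis $h$, each of $\pm Rh$ has at least $3W$ copies in $S$. By Step 2, both points $o\pm Rh$ are within $1/4$ of $V$. Their half sum $o$ and half difference $Rh$ are then also within $1/4$ of $V$.

4. *In fact $j=0$.* By Step 3, the $r+1$ orthonormal vectors consisting of $e$ and the retained axes are each within $1/(4R)$ of $V$. A selector vector $g$ is orthogonal to all of them. Its projection on $V$ therefore has squared length at most $(r+1)/(16R^2)\le1/100$. It follows that $\operatorname{dist}(o+g,V)\ge0.99-0.25=0.74$. If $j>0$, we can exchange a retained selector point for a discarded point within $1/4$ of $V$. This saves at least $0.74^2-1/16>1/4$, a contradiction.

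Now let $S$ be any regular set, with selector subset $G$. Apply Lemma A1 to (2), with $H=b^2J$ and $\Delta=Z^TZ$. This gives

$$0\le N_0-\|s_G\|^2/N-E_b(S)\le2n^2/R^2\le2/n^2.$$

The candidates are congruent and have a common error. By Lemma 2, each regular noncandidate exceeds it by at least $1/N-2/n^2\ge1/(2n)$. So the candidates are optimal, and every noncandidate is worse by at least $1/(2n)$. Lemma 1 extends this to $b=\infty$.

The common error is at most $n-1$, so the gap in $\sqrt{E_b}$ is at least $n^{-3/2}/4$. By (1) and Lemma 1, passing from $X^0$ to $X$ reduces the gap by at most $6n^{-5/2}\le n^{-3/2}/8$. ■

**Definition A:** A quantity is *moderate* if its magnitude is at most $(nM)^C$, where $C$ depends only on $\gamma_1,\gamma_2$. We write $O^*(R^{-2})$ for a term bounded by $R^{-2}$ times a moderate quantity that is independent of $R$, $\varepsilon$, $\gamma$, and the candidate.

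The quantities $\|w\|,\Omega,\Lambda,t_\infty,t_B$ are moderate, and do not depend on $R$ or $\varepsilon$. Define the *score* of a candidate by

$$\psi_\gamma(A,G)=(\omega_G-t(\gamma))^2,\qquad\psi_\gamma(B,G)=(\omega_G-t_B)^2.$$

**Lemma A4:** One can choose moderate $R\ge\max(n^2,8\Lambda\gamma_2)$ and moderate $1/\varepsilon$ so that (1) holds, and so that for every finite $\gamma\ge1$ and every candidate $S$ of $X$,

$$\left|E_{\gamma F}(S)-K(\gamma)-\frac\varepsilon N\,\psi_\gamma(S)\right|\le\frac{\varepsilon}{100N}.\tag{3}$$

Here $K(\gamma)$ does not depend on $S$.

**Proof:** Put $b=\gamma F\ge R$. Let $Z$ be the light matrix of $S$ in $X^1$, and let $\lambda,u$ be the top eigenvalue and unit eigenvector of $H=Z^TZ+b^2J$.

1. *The first-order change.* All candidates of $X^1$ are congruent. This follows from Lemma 2 and the exchanges $h_A\leftrightarrow h_B$, $p_i\leftrightarrow q_i$. Call their common error $E^1_b$.

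   Steps 4 and 5 of the construction add exactly $\varepsilon(D-Z^Tyy^TZ)$ to $H$. Here $D$ is diagonal, with entries $D_g$ at the selector points and zero elsewhere. The added matrix has norm at most $\varepsilon T$, where $T=(n+2)\|y\|^2$. The top eigenvalue gap of $H$ is at least $Nb^2-n\ge1$. If $\varepsilon T\le1/4$, then (2) and Lemma A1 give
$$|E_b(S)-E_b^1-\varepsilon\Phi|\le2\varepsilon^2T^2,\tag{4}$$
where
$$\Phi=(y^TZu)^2-y^TZZ^Ty+\sum_{g\in G}D_g(1-u_g^2).$$

2. *The eigenvector.* The eigenvalue equation gives $u=\kappa(\lambda I-Z^TZ)^{-1}\mathbf 1$, where we may take $\kappa>0$. From $0\preceq Z^TZ\preceq nI$ and $\|u\|=1$ we get
$$Nb^2\le\lambda\le Nb^2+n,\qquad\lambda-n\le\sqrt N\kappa\le\lambda.$$
Therefore, uniformly for $0\le x\le n$,
$$\frac{\sqrt N\kappa}{\lambda-x}=1+O(n/R^2),\qquad\frac{NF^2}{\lambda-x}=\frac{1+O(n/R^2)}{\gamma^2}.\tag{5}$$

3. *The first term of $\Phi$.* For both types of candidate, $ZZ^T$ is block diagonal. Its blocks are $B_G$ on the span of the selector, and $\beta_iI$ on the plane of $p_i,q_i$. The sum $Z\mathbf 1$ equals $s_G+\sum_i4W\rho_ip_i$ for type $A$, and $s_G+\sum_i4W\rho_iq_i$ for type $B$. Also,
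$$Zu=\kappa(\lambda I-ZZ^T)^{-1}Z\mathbf 1.$$
Using $B_Gs_G=\beta s_G$, we obtain for type $A$
$$\begin{aligned}y^TZu&=\kappa\left[\frac{\omega_G}{\lambda-\beta}-\frac{t_\infty-c}{\lambda-\beta_1}-\frac c{\lambda-\beta_2}\right]\\&=\kappa\left[\frac{\omega_G}{\lambda-\beta}-\frac{t_\infty}{\lambda-\beta_1}-\frac{\Lambda NF^2}{(\lambda-\beta_1)(\lambda-\beta_2)}\right].\end{aligned}$$
For type $B$,
$$y^TZu=\kappa\left[\frac{\omega_G}{\lambda-\beta}-\frac{t_B}{\lambda-\beta_1}\right].$$
The numbers $\beta,\beta_1,\beta_2$ lie in $[0,n]$. So in both cases (5) gives
$$N(y^TZu)^2=\psi_\gamma(S)+O^*(R^{-2}).$$

4. *The other terms of $\Phi$.* The two offset planes contribute the same amount to $y^TZZ^Ty$ for every candidate. What remains is
$$-w^TB_Gw+\sum_{g\in G}D_g(1-u_g^2).$$
For the polygons this is the constant $-\beta\|w\|^2$. For the simplex, each selector column of $Z$ is a unit vector orthogonal to all other columns. Hence $u_g=\kappa/(\lambda-1)$, and (5) gives $u_g^2=1/N+O(n/R^2)$. By the definition of $D_g$, the expression is $O^*(R^{-2})$.

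5. *The parameters.* Steps 3 and 4 show that $N\Phi$ equals $\psi_\gamma(S)$, plus a term common to all candidates, plus $O^*(R^{-2})$. Choose a moderate $R\ge\max(n^2,8\Lambda\gamma_2)$ that makes the last term at most $1/200$ in magnitude. Now $F,c,\|y\|,T$ are moderate.

   Choose $\varepsilon$, with moderate reciprocal, so that
$$\varepsilon T\le\tfrac14,\qquad2N\varepsilon T^2\le\tfrac1{200},\qquad\varepsilon\|y\|^2\sqrt n+\sqrt{2\varepsilon}\,\|w\|\le\tfrac12n^{-5/2}.$$
The first condition also makes the square root in the construction well defined. The left side of the last condition bounds $\|X-X^1\|_F$, so (1) holds. Inequality (3) follows from (4). ■

**Theorem A:** With the parameters of Lemma A4, Construction 1 has $M$ orthogonal relapses within $[\gamma_1,\gamma_2]$. There is a constant $C$, depending only on $\gamma_1,\gamma_2$, such that $\|X\|_F\le(nM)^C$ and every $X'$ with $\|X'-X\|_F\le(nM)^{-C}$ has $M$ relapses within $[\gamma_1,\gamma_2]$.

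**Proof:** By Lemma A3, only candidates can be minimizers. By (3), a lead of $1/16$ in score gives a lead in error of at least

$$\eta=\frac{\varepsilon}{25N},$$

because $1/16-2/100>1/25$. By Lemma 1 this implication extends to $\gamma=\infty$, with $t(\infty)=t_\infty$.

Put $S^*=(B,G^*)$. Its score is always $1/16$. The labels differ by at least 1, so every other candidate of type $B$ has score at least $9/16$. Since $t_\infty<-\Omega-1$, all candidates of type $A$ have score greater than 1 at $\gamma=\infty$. Thus $S^*$ is the unique centered optimum.

Order the labels as $\omega_1>\dots>\omega_M$. As $\gamma$ grows from $\gamma_1$ to $\gamma_2$, the function $t(\gamma)$ passes in order through the $2M+1$ values

$$\omega_1+\tfrac12,\quad\omega_1,\quad\omega_1-\tfrac12,\quad\omega_2,\quad\omega_2-\tfrac12,\quad\dots,\quad\omega_M,\quad\omega_M-\tfrac12.$$

Let $b_0<\dots<b_{2M}$ be the corresponding biases $\gamma F$.

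At an even index, $t(\gamma)$ is at distance at least $1/2$ from every label. All candidates of type $A$ then have score at least $1/4$, so the method is right.

At an odd index, exactly one candidate $(A,G)$ has score 0, and all others have score at least $1/16$. This candidate is the unique minimizer, so the method is wrong. By Lemma A2 its principal subspace contains $h_A$, which is orthogonal to the principal subspace of $S^*$.

It remains to check the range and the stability. Since $|t'(\gamma)|\le2\Lambda$ for $\gamma\ge1$, each chosen $\gamma$ is at distance at least $1/(4\Lambda)$ from both endpoints. With $F\ge R\ge8\Lambda\gamma_2$ this gives

$$\gamma_1(F+2)\le b_i\le\gamma_2(F-2).$$

By (1), the relapses lie within $[\gamma_1,\gamma_2]$. The same range condition holds for every matrix within Frobenius distance 1 of $X$.

At each $b_i$, and at $b=\infty$, the minimizer has error at most $n$. Its lead in $\sqrt{E_b}$ over every other set is therefore at least

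$$\min\left\{\frac{\eta}{3\sqrt n},\ \frac{n^{-3/2}}8\right\},$$

whose reciprocal is moderate. By Lemma 1, a perturbation of norm less than half this lead preserves all these minimizers. Finally, $\|X\|_F\le F+1$ is moderate. ■
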